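# Exact gathering of a crowd by a controlled sweeping process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study passive, non-interacting point individuals confined to a convex set that a coordinator translates. Bilevel crowd models replace such a population by one representative position. We ask whether the coordinator can make this replacement exact, by bringing everybody to a single point along a path of finite length. The answer depends on the dimension. In the plane this is possible for every convex body, with a path at most eleven times its diameter. It is possible for a ball of radius $R$ in $\mathbb R^n$, and the optimal length is $R(\sqrt2\,n+O(\log n))$. It is impossible for a generic convex body in $\mathbb R^n$, $n\ge3$. Even then, if the boundary is $C^2$ with positive curvature, any $k$ individuals at known positions can be gathered with length $O(\log\log k)$. An explicit maneuver for two groups illustrates the results.

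## I. Introduction

Many systems are steered only through a moving confinement. Examples include a group kept inside an escorted zone, particles in a shaken container, and the stress in an elastoplastic material. One input acts on many unknown states at once, and it reaches them only at the boundary.

Cao, Khalil, Mordukhovich, Nguyen and Pereira [1] model a structured crowd in this way. An upper level translates $N$ non-overlapping disks. At the lower level, the population of each disk obeys a sweeping process and minimizes its effort. Each population is described by a single representative position. Our aim is to decide when a whole population can actually be controlled as one point.

Let $K\subset\mathbb R^n$ be the confining set and $y$ its translation, with $y(0)=0$. An individual who spends no effort and has no drift moves according to
$$\dot x(t)\in-N_{K+y(t)}(x(t)),\qquad x(0)=x_0\in K.\tag{1}$$
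Write $X_t(x_0)=x(t)$. A path $y:[0,T]\to\mathbb R^n$ *gathers* a set $A\subset K$ if $X_T(A)$ is a single point. We consider the problem
$$(P_G)\qquad\text{Minimize }\int_0^T|\dot y(t)|\,dt\quad\text{subject to: }y\text{ gathers }K.$$
Its value is denoted by $\ell(K)\in[0,\infty]$. A feasible path needs no information about the number or the positions of the individuals. We also denote by $\ell_k(K)$ the supremum, over $k$-point sets $A\subset K$, of the least length that gathers $A$.

For a polytope, one simply pushes everybody into a vertex. A smooth set has no vertex, and a straight push only makes the individuals approach each other. We show that exact gathering is nevertheless possible for all planar convex bodies and for all balls, and that it fails generically from dimension three on.

The works [1], [2] derive necessary optimality conditions for the representative model. Sweeping of whole populations by a prescribed moving set is studied in [3]. Asymptotic behavior under periodic inputs is treated in [4], and finite-time stability for polyhedral sets in [5]. Gathering by a common input is also studied in sensorless manipulation [6] and for particles in polyominoes [7], [8], where corners are available.

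For smooth sets, the closest result we know points the other way. Under a common Brownian input, two individuals in a smooth, positively curved planar domain almost surely never meet [9]. Two known ideas enter our proofs. One is that the derivative of a reflected flow involves projections onto tangent hyperplanes [10]. The other is the relation between the front and rear tracks of a bicycle [11].

**Notation.** $N_K(z)$ is the normal cone of convex analysis, and $\mathcal H^j$ is the $j$-dimensional Hausdorff measure. For a unit vector $e$, $P_e$ is the orthogonal projection onto $e^\perp$. In the plane, $e_\theta=(\cos\theta,\sin\theta)$. The *wall* is the moving boundary $\partial K+y(t)$. Positive constants $c,C$ depend only on the data and may change from line to line.

Section II lists the assumptions and Section III states the results. The proofs are in Section IV. Section V treats two disks explicitly, and Section VI gives some open questions.

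## II. Assumptions

H1 holds throughout. The other assumptions are used only where stated.

- **H1.** $K\subset\mathbb R^n$, $n\ge2$, is a convex body, that is, a compact convex set with nonempty interior. Paths are Lipschitz unless stated otherwise.
- **H2.** $\partial K$ is $C^2$ with positive principal curvatures.
- **H3.** The drift $g:\mathbb R^2\to\mathbb R^2$ is $C^2$, and $g$, $Dg$, $D^2g$ are bounded.
- **H4.** There are $N$ non-overlapping disks of radius $R$ in the plane. As in [1], an individual of group $i$ has a drift $f^i(x,u)$ with $u\in U^i$, a cost $\int|u|^2dt$, and a normal cone truncated at norm $M^i$. We assume $0\in U^i$ and $f^i(\cdot,0)=0$. All disk velocities of norm at most $V$ are admissible, where $0<V\le\min_iM^i$.

We use the following classical facts [12], [4]. Problem (1) has a unique solution, and $|\dot x|\le|\dot y|$. The distance between two solutions is nonincreasing. The process is invariant under reparametrization of time, so we may assume $|\dot y|\le1$.

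In the moving frame $z=x-y$, the velocity $\dot z$ is a.e. the projection of $v=-\dot y$ onto the tangent cone of $K$ at $z$. If a Lipschitz drift $g(x)$ is added to (1), solutions remain unique and the same description holds with $v+g(x)$ in place of $v$.

Under H2, let $\nu$ be the outer unit normal, extended to a Lipschitz map on $K$ with $|\nu|\le1$. Then
$$\dot z=v-\lambda\nu(z),\qquad 0\le\lambda\le|v|,\qquad\lambda=0\ \text{ off }\partial K.\tag{2}$$
Let $G:S^{n-1}\to\partial K$ be the inverse of $\nu|_{\partial K}$. It is a $C^1$ diffeomorphism. Moreover, every boundary point is touched from inside $K$ by a ball of a fixed radius, which we call the *inner ball*.

## III. Exact gathering conditions

**Theorem III.1 (the plane).** Let $n=2$.

1. Every convex body satisfies $\ell(K)\le11\operatorname{diam}K$.
2. Under H2 and H3, some path gathers $K$ for the dynamics $\dot x\in g(x)-N_{K+y(t)}(x)$.

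**Theorem III.2 (balls).** If $K$ is a ball of radius $R$ in $\mathbb R^n$, then
$$\sqrt2\,(n-1)+2\ \le\ \frac{\ell(K)}R\ \le\ \sqrt2\,(n-1)+\tfrac32\ln n+5.$$

Let $\mathcal P_d$ be the space of restrictions to $S^{n-1}$ of real polynomials of degree at most $d$. The support functions of bodies satisfying H2 form a nonempty open subset $\mathcal P_d^+$ of $\mathcal P_d$.

**Theorem III.3 (generic obstruction).** Let $n\ge3$.

1. Let $d\ge18n^2$. For almost every $h\in\mathcal P_d^+$, the body with support function $h$ satisfies $\mathcal H^{n-1}(X_T(K))>0$ for every Lipschitz path and every $T$.
2. The bodies with $\ell(K)<\infty$ form a meagre set among convex bodies with the Hausdorff metric. They also form a meagre set among $C^\infty$ bodies satisfying H2, with the $C^\infty$ topology on support functions.
3. If $\ell(K)=\infty$, then $\ell_k(K)\to\infty$.

The next result shows how narrowly gathering fails.

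**Theorem III.4.** Let H2 hold, in any dimension $n\ge2$.

1. For $0<\varepsilon\le1/3$, some path of length at most $C\ln\ln(1/\varepsilon)$ gives $\operatorname{diam}X_T(K)\le\varepsilon$.
2. $\ell_k(K)\le C\ln\ln k$ for $k\ge3$.
3. For each $\alpha\in(0,1/2)$, there is an $\alpha$-Hölder path on $[0,T]$, locally Lipschitz on $[0,T)$, along which all solutions of (1) tend to the same point as $t\to T$.

For the structured crowd we obtain the following reduction.

**Corollary III.5.** Under H4, there is an admissible motion of duration at most $12R/V$, with zero lower level cost, after which each disk is back at its initial place and all its individuals are at its center. The motion does not depend on the populations.

After this delay, every feasible process of the representative model that starts from the centers is therefore feasible for every individual. Also, closing up a gathering path for (1) and repeating it gives a periodic input under which all solutions reach one periodic orbit within one period.

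## IV. Proofs

The wall first flattens the population onto a hypersurface. A further dimension is lost only when the wall later meets this hypersurface at a right angle. In the plane, the right angle must be maintained at one point at a time, and the coordinator can do this. In higher dimensions it must hold along a whole intersection. Spheres allow this, while for a generic body the condition is overdetermined.

### A. Preliminary lemmas

If all individuals lie in both $K+y_1$ and $K+y_2$, then by convexity moving $y$ along $[y_1,y_2]$ disturbs nobody. We call this a *transfer*. Its length is at most $\operatorname{diam}K$.

**Lemma IV.1.** The function $\ell$ is lower semicontinuous for the Hausdorff metric, and $\ell_k(K)\uparrow\ell(K)$.

*Proof.* Let $x,x'$ be swept by convex sets at Hausdorff distance at most $\delta$. The definition of the normal cone gives
$$\langle\dot x-\dot x',x-x'\rangle\le\delta(|\dot x|+|\dot x'|).$$
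Hence solutions converge when the bodies, the initial points and uniformly Lipschitz paths converge. Parametrize gathering paths of bounded length on $[0,1]$ with constant speed and apply the Arzelà–Ascoli theorem. This proves semicontinuity.

Clearly $\ell_k\le\ell_{k+1}\le\ell$. If $\sup_k\ell_k<\infty$, apply the same argument to paths gathering the first $k$ terms of a dense sequence in $K$. The limit path gathers the whole sequence, and hence $K$. ∎

**Lemma IV.2 (straight push).** Let H2 hold and let $v\equiv e$ be a unit vector. Each trajectory has $\dot z=e$ until it reaches a boundary point with $\langle\nu,e\rangle\ge0$. From then on it stays on $\partial K$, with $\dot z=P_{\nu(z)}e$. All trajectories converge uniformly to $G(e)$.

*Proof.* Along $\dot z=P_\nu e$ on $\partial K$ we have $\frac d{dt}\langle\nu,e\rangle=\langle D\nu\,\dot z,\dot z\rangle\ge0$. So $\lambda=\langle\nu,e\rangle$ stays nonnegative, and the motion described is the solution of (2). The bounded quantity $\langle z,e\rangle$ then grows at rate $1-\lambda^2$. Since $\lambda$ is nondecreasing, it tends to $1$ uniformly. ∎

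Put $\Pi(z)=I-\nu(z)\nu(z)^T$. This matrix has norm at most one.

**Lemma IV.3.** Let H2 hold and $|v|\le1$. There is $C_0=C_0(K)$ such that the difference $\xi=z-z'$ of any two trajectories satisfies
$$\Big|\frac d{dt}\big(\Pi(z)\xi\big)\Big|\le C_0|\xi|\quad\text{a.e.}\tag{3}$$

*Proof.* The derivative equals
$$\Big(\frac d{dt}\Pi(z)\Big)\xi-\lambda\,\Pi(z)\nu(z)+\lambda'\,\Pi(z)\nu(z').$$
The first term is $O(|\xi|)$ because $|\dot z|\le1$. The second vanishes. If $\lambda'\ne0$, then $\Pi(z')\nu(z')=0$, so the third term is $\lambda'(\Pi(z)-\Pi(z'))\nu(z')=O(|\xi|)$. ∎

### B. Proof of Theorem III.1

*Part 1.* Bodies satisfying H2 are dense. By Lemma IV.1 and scaling, we may assume H2 and $\operatorname{diam}K=1$. Write $G(\theta)$ for $G(e_\theta)$, so that $G'(\theta)$ is a positive multiple of $e_{\theta+\pi/2}$.

Put $\alpha=\pi/8$. Among intervals of length $\alpha$, choose $I=[\theta_1,\theta_2]$ for which the arc $G(I)$ has the least length $\rho$. The perimeter is at most $\pi$, so $\rho\le\pi/16$.

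We claim that, for every $\theta$, the body $K$ contains the sector with vertex $G(\theta)$, axis $-e_\theta$, half-angle $\alpha$ and radius $\rho$. The chords $G(\theta\pm3\alpha)-G(\theta)$ lie on opposite sides of the axis and make angles at least $\pi/2-3\alpha=\alpha$ with it. Each chord spans three arcs of length at least $\rho$, so its component along the axis is at least $\rho(\sin\alpha+\sin2\alpha)>\rho$. The triangle spanned by the two chords therefore contains the sector.

Push with $v=e_{\theta_0}$, where $\theta_0$ is the midpoint of $I$. By time $1$, everybody is at a point $G(\theta)$ with $|\theta-\theta_0|\le\pi/2$. Outside $G(I)$, individuals slide toward $G(\theta_0)$ with speed at least $\sin(\pi/16)$. An arc turning by $\pi/2$ has length at most $\sqrt2$. Hence everybody is on $G(I)$ at time $1+\sqrt2/\sin(\pi/16)<8.3$.

Shift the origin so that $y=0$ at this time, and define
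$$Y(\theta)=G(\theta)-G(\theta-\pi/2).$$
For $\theta\le\varphi$ in $I$, the vector $G(\varphi)-G(\theta)$ has length at most $\rho$ and lies within angle $\alpha$ of $-e_{\theta-\pi/2}$. By the claim,
$$G(\varphi)\in K+Y(\theta).\tag{4}$$
We can thus transfer to $Y(\theta_1)$ and then follow $y=Y(\theta)$, $\theta\in I$.

The individual initially at $G(\varphi)$ then moves by
$$x(\theta)=G(\max\{\theta,\varphi\}).\tag{5}$$
Indeed, for $\theta\le\varphi$ it rests inside the moving set, by (4). For $\theta>\varphi$ we have $x-y=G(\theta-\pi/2)$, and $x'$ is a positive multiple of the inner normal $-e_{\theta-\pi/2}$. So everybody ends at $G(\theta_2)$.

The last stage has length at most $\rho+1/\cos(\pi/16)<1.3$. The total is less than $8.3+1+1.3<11$.

*Part 2.* Rescaling time replaces $g$ by $\varepsilon g$, with $\varepsilon$ as small as we wish. Fix $\theta_0$ and a small $\delta$, put $I=[\theta_0-\delta,\theta_0+\delta]$, and take $\varepsilon$ small in terms of $\delta$.

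Push with $v=e_{\theta_0}$. Off the arc $G(I)$ we have $\langle\dot z,v\rangle\ge\sin^2\delta-C\varepsilon>0$, so everybody reaches the arc in bounded time. On the arc, $v+\varepsilon g$ points out of $K$, and at both endpoints its tangential part points into the arc. Hence everybody stays on $G(I)$. Reset $t=0$ and $y=0$.

Let $\gamma_t(\varphi)$ be the image of $G(\varphi)$ under the flow of $\varepsilon g$, for $t\in[0,2]$. Let $w_t(\varphi)$ be the unit tangent of this arc, and put
$$Y_t(\theta)=\gamma_t(\theta)-G(-w_t(\theta)).$$
By H3 this map is Lipschitz in $(t,\theta)$. For $\varphi\ge\theta$, the chord $\gamma_t(\varphi)-\gamma_t(\theta)$ has length $O(\delta)$ and lies within angle $O(\delta)$ of $w_t(\theta)$. The inner ball gives $\gamma_t(\varphi)\in K+Y_t(\theta)$.

On $[0,1]$ take $y(t)=tY_1(\theta_0-\delta)$. The point $\gamma_t(\varphi)-y(t)$ is within $C\varepsilon t(1-t)$ of the linear interpolation of its values at $0$ and $1$. These two values lie in $K$, near $G(\theta_0)$ and $G(\theta_0-\pi/2)$. By H2 the interpolation is at distance at least $ct(1-t)$ from $\partial K$. So the individuals follow the free flow.

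On $[1,2]$, let $\theta(t)$ run linearly through $I$ and take $y=Y_t(\theta(t))$. As in (5), the solutions are $\gamma_t(\max\{\theta(t),\varphi\})$. They all coincide at $t=2$. ∎

### C. Proof of Theorem III.2

Let $K$ be the unit ball, with $\nu(z)=z$.

*Upper bound.* Put $\varepsilon=n^{-3/2}/3$ and push with $v=e$. After time $2$, everybody is on the wall at an angle $\varphi\le\pi/2$ from $e$, and $\dot\varphi=-\sin\varphi$. Thus
$$\tan(\varphi/2)\le\exp(2-t).\tag{6}$$
At time $2+\ln(2/\varepsilon)$, everybody is within $\varepsilon$ of the individual at the pole, and this remains true afterwards. Call that individual $x_*$, and call the present center $c_1$.

Suppose that, for some $j\le n$, the center is at $c_j$ and the population lies in
$$S_j=\{x:|x-c_i|=1,\ i\le j\},\qquad\text{where }|c_i-c_{i'}|=\sqrt2\ \text{ for }i\ne i'.$$
Put the origin at the centroid of the $c_i$. Then $|c_i|^2=1-1/j$, and $S_j$ is the sphere of radius $j^{-1/2}$ in the $(n-j+1)$-dimensional space $W$ orthogonal to all $c_i$.

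If $j=n$, this sphere consists of two points at distance $2/\sqrt n>\varepsilon$, so the population is gathered.

If $j<n$, choose a unit vector $u\in W$ orthogonal to $x_*$. Let $y(\theta)$ be $x_*+u$ rotated by the angle $\theta$ in the plane of $x_*$ and $u$, in the sense from $x_*$ toward $u$. Then
$$|y|^2=|y'|^2=1+1/j,\qquad y''=-y,\qquad|y-c_i|=\sqrt2.$$
The ball $K+y(\theta)$ meets $S_j$ in the cap $\langle x,y\rangle\ge1/j$. This cap has angular radius $\beta=\arctan\sqrt j$, and its center is at angle $\beta+\theta$ from the starting position of $x_*$. The population starts within angle $\omega=\frac\pi2\varepsilon\sqrt j<\beta$ of that position.

Hence the cap contains all starting positions when $\theta=-\omega$, and its interior contains none of them when $\theta=\omega$. Transfer from $c_j$ to $y(-\omega)$, at cost $\sqrt2$, and let $\theta$ run from $-\omega$ to $\omega$.

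Each individual rests until it is on the wall with $\lambda:=\langle y-x,y'\rangle\ge0$. From that moment, consider the equation $x'=\lambda(y-x)$. It preserves $|x-y|=1$, and
$$\big(|x-c_i|^2\big)'=-\lambda\big(|x-c_i|^2-1\big),$$
so it preserves $S_j$. Using $\langle x,y\rangle=1/j$, we also get
$$\lambda'=|y'|^2-\lambda^2-\langle y-x,y\rangle=1/j-\lambda^2.$$
Thus $\lambda$ stays nonnegative and this motion solves (1). At the end, everybody lies in $S_{j+1}$, with $c_{j+1}=y(\omega)$.

The circular arcs have total length $\sum_{j<n}\pi\varepsilon\sqrt{j+1}\le\pi/3$. Since $2+\ln6+\pi/3<5$, the upper bound follows.

*Lower bound.* For two distinct trajectories, put
$$\xi=z-z',\qquad e=\xi/|\xi|,\qquad m=(z+z')/2,\qquad\Delta=\min\{|m-e|,|m+e|\}.$$
Thus $\Delta^2=1+|m|^2-2|\langle m,e\rangle|$. We claim that $\dot\Delta\ge-1$ a.e.

Note that $2\langle m,\xi\rangle=|z|^2-|z'|^2$. If $\langle m,e\rangle>0$, then $z'$ is interior, so $\dot\xi=-\lambda z$ and
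$$\langle m,\dot e\rangle=-\lambda\big(|m|^2-\langle m,e\rangle^2\big)/|\xi|\le0.$$
Therefore $\Delta\dot\Delta=\langle m-e,\dot m\rangle-\langle m,\dot e\rangle\ge-\Delta$. The case $\langle m,e\rangle<0$ is symmetric. At almost every time with $\langle m,e\rangle=0$, we have $\Delta\dot\Delta=\langle m,\dot m\rangle\ge-\Delta$. This proves the claim.

If $\Delta\ge\delta$ and $|\xi|\le\delta^2/2$, then
$$|\Pi(z)e|\ge1-|\langle z,e\rangle|\ge\tfrac12\Delta^2-\tfrac12|\xi|\ge\delta^2/4.$$
By (3) and Gronwall's inequality, it follows that
$$\Delta(t)\ge L+\delta,\quad|\xi(t)|\le\delta^2/2\quad\Longrightarrow\quad|\xi(t+L)|\ge c(\delta)|\xi(t)|.\tag{7}$$

Now let $y$ be a unit-speed gathering path of length $T$, extended by a constant. Fix $t_1<2$. Points near $y(t_1/2)$ are interior to $K+y(t)$ for all $t\le t_1$. By Rademacher's theorem, we can choose such a point $x_0$ at which $X_t$ is differentiable for every rational $t$. Let $z(t)$ be its trajectory, $J_t=DX_t(x_0)$, and $W_t$ the range of $J_t$.

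For each vector $\eta$, the norm $|J_t\eta|$ is nonincreasing. So $\dim W_t$ is nonincreasing, equals $n$ for $t\le t_1$, and equals $0$ for $t\ge T$.

Let $t_*$ be a jump time of this dimension, and let rationals $t'<t_*<t''$ tend to $t_*$. The linear map $A:W_{t'}\to W_{t''}$ defined by $AJ_{t'}=J_{t''}$ is onto and has norm at most one. By (3), uniformly over unit vectors $\eta\in W_{t'}$,
$$\Pi(z(t''))A\eta-\Pi(z(t'))\eta=o(1).\tag{8}$$
Taking $\eta\in\ker A$ shows that $|z(t_*)|=1$. Taking $\eta\perp z(t')$ shows that
$$1-o(1)\le|\Pi(z(t''))A\eta|^2\le|A\eta|^2-\langle z(t''),A\eta\rangle^2.$$
Hence $A$ is injective on $W_{t'}\cap z(t')^\perp$, and the dimension drops by exactly one. This subspace is then mapped onto $W_{t''}$. Consequently, every unit vector $e\in W_{t''}$ satisfies $|z(t'')\pm e|=\sqrt2+o(1)$.

Apply (7) to the trajectories from $x_0$ and $x_0+s\eta$, and let $s\to0$. No nonzero vector of $W_{t''}$ is annihilated before time $t''+\sqrt2-o(1)$. There are therefore $n$ jump times in $[t_1,T]$, at least $\sqrt2$ apart. Letting $t_1\to2$ gives the lower bound. ∎

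### D. Proof of Theorem III.3

We use three standard facts from geometric measure theory [13].

- The gradient of a concave function is locally of bounded variation (BV). A locally BV function is Lipschitz on a subset of positive measure of any given set of positive measure.
- A real Lipschitz function has zero gradient a.e. on the preimage of a null set.
- A Lipschitz curve is covered by countably many $C^1$ arcs, up to an $\mathcal H^1$-null set.

We also use semialgebraic dimension theory, including the following fact [14]. The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ manifolds, on each of which the map is $C^1$ with constant rank.

For $h\in\mathcal P_d$, put $G_h(a)=h(a)a+\nabla_{S^{n-1}}h(a)$. This is linear in $h$, and it is the map $G$ of Section II when $h\in\mathcal P_d^+$. For a set $J$ of indices, $a_J$ denotes the corresponding coordinates of $a$. We first exclude two kinds of coincidence.

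**Lemma IV.4.** Let $n\ge3$ and $d\ge18n^2$. For almost every $h\in\mathcal P_d$, neither of the following occurs.

**(E1)** For some $q\in\mathbb R^n$, the set of unit vectors $a$ such that $G_h(a)-G_h(b)=q$ for some unit $b\perp a$ has dimension at least $n-2$.

**(E2)** There are points $p_i,c_j$ and unit vectors $w_i,a_{ij},b_{ij}$, for $1\le i,j\le3n$, such that
$$G_h(a_{ij})-G_h(b_{ij})=c_j-p_i,\qquad a_{ij}\perp b_{ij},\qquad a_{ij}\perp w_i.$$
Here the $a_{ij}$ are distinct from each other and from all the $b_{i'j'}$. Moreover, for some $J$ with $|J|=n-3$, all $(a_{ij})_J$ are equal and no $w_i$ is supported in $J$.

*Proof.* Values and gradients at $M$ distinct points can be interpolated by a polynomial of degree at most $2M-1$. Consider $M$ equations
$$G_h(a_l)-G_h(b_l)=q_l,$$
where the $a_l$ are distinct from each other and from all the $b_l$. If $d\ge2M$, these are $nM$ independent linear conditions on $h$. To see this, fix $l$ and multiply the factors $1-\langle\,\cdot\,,w\rangle$ over the at most $2M-1$ other points $w$ involved. The product vanishes together with its spherical gradient at each such $w$, and it is nonzero at $a_l$. Multiplying it by an affine function lets us prescribe $G_h(a_l)$ freely.

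Now let the data $(a_l,b_l,q_l)_l$ range over a semialgebraic set of dimension less than $nM$. The set of pairs (data, solution $h$) has dimension less than $\dim\mathcal P_d$. So its projection to $\mathcal P_d$ is null.

In case (E1), the set in question contains a small manifold of dimension $n-2$ which some $n-2$ coordinates map onto an open set. Choose $M=n+1$ points $a_l$ on it at which these coordinates take distinct rational values. The $a_l$ are close to each other, so they differ from all the $b_l$. For fixed rational values, each $a_l$ has at most one degree of freedom and each $b_l$ has $n-2$. Including $q$, the dimension is at most $(n-1)M+n<nM$. There are only countably many choices of coordinates and rational values.

In case (E2), $M=9n^2$. The points $p_i,c_j$, the vectors $w_i$ and the common value of $(a_{ij})_J$ have $3n(3n-1)+n-3<M$ degrees of freedom. Given these, each $a_{ij}$ lies on a circle or is fixed, and each $b_{ij}$ has $n-2$ degrees of freedom. The total is again less than $nM$. ∎

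The next lemma describes the surface that the wall leaves behind.

**Lemma IV.5.** Let H2 hold, $|\dot y|\le1$, and let $\eta$ be small. Suppose that at some time two individuals are at $x,x'$ with $|x-x'|\le\eta$. Suppose their last contacts with the wall occurred at times $s,s'$ with $|s-s'|\le\eta$, with outer normals $a,a'$. Then
$$\langle a,x'-x\rangle\le0,\qquad|\langle a,x'-x\rangle|\le C\eta|x-x'|.\tag{9}$$
Moreover, $a=a'$ implies $x=x'$.

*Proof.* At time $s$, the second individual lies in $K+y(s)$, and hence in the half-space $\langle a,\cdot-x\rangle\le0$. It can move afterwards only until time $s+\eta$, along inner normals within $C\eta$ of $-a$. So it stays in that half-space.

By symmetry, $\langle a',x-x'\rangle\le0$. Together with $|a-a'|\le C\eta$, this gives the second inequality.

If $a=a'$ and, say, $s\le s'$, then $x$ and $x'$ lie in $K+y(s')$ and on the same supporting hyperplane. Strict convexity gives $x=x'$. ∎

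Fix $h\in\mathcal P_d^+$ satisfying the conclusion of Lemma IV.4, and a path with $|\dot y|\le1$, extended by a constant. Put $\Sigma_t=X_t(\partial K)$, a compact set of finite $\mathcal H^{n-1}$ measure.

Fix $t_0$. For $x\in\Sigma_{t_0}$, let $s(x)\le t_0$ be the last time, and $t(x)\ge t_0$ the first time, at which the wall passes through $x$. An individual located at $x$ at time $t_0$ rests between these two times. Define the departure normal and, if $t(x)<\infty$, the arrival normal by
$$a(x)=\nu\big(x-y(s(x))\big),\qquad b(x)=\nu\big(x-y(t(x))\big).$$
These functions are Borel. Any set of positive measure on which $t$ is finite has a subset of positive measure on which $x$, $s$ and $t$ each vary by at most $\eta$. We call such a subset *$\eta$-small*.

**Lemma IV.6.** The set of $x\in\Sigma_{t_0}$ with $t(x)<\infty$ and $a(x)\perp b(x)$ is $\mathcal H^{n-1}$-null.

*Proof.* Suppose not, and take an $\eta$-small subset $E$ with $\eta$ small. Let $a_0,b_0$ be the two normals at one of its points.

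*Step 1: regularity.* By (9), $E$ lies on the graph of a concave Lipschitz function over $a_0^\perp$, namely the infimum of the affine functions given by the supporting hyperplanes. Parametrize $E$ by its projection $u\in a_0^\perp$, which ranges over a set of positive measure. The normal $a$ is determined a.e. by the gradient of that concave function.

If $t(x')\ge t(x)$, then $x'\in K+y(t(x))$, so $\langle b(x),x'-x\rangle\le0$. Hence $t$ decreases along the closed cone $\mathcal C\subset a_0^\perp$ of vectors within angle $\pi/4$ of $b_0$. It extends to the bounded function
$$u\longmapsto\sup\big(\{t(u'):u'\in u+\mathcal C\}\cup\{t_0\}\big),$$
where $u'$ ranges over the projection of $E$. This extension is monotone along a cone with nonempty interior, so it is locally BV.

After shrinking $E$, we may thus assume that $a$ and $t$ are Lipschitz in $u$. So are $b$ and
$$p:=y(s)=x-G(a),\qquad c:=y(t)=x-G(b).$$
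Extend these maps as Lipschitz maps, and differentiate at almost every density point.

By (9), the injective map $Dx$ has range $a^\perp$. Also $a^TD(G\circ a)=0$ and $b^TD(G\circ b)=0$. Since $b\in a^\perp$, we obtain
$$a^TDp=0,\qquad b^TDc=b^TDx\ne0.$$
Because $y$ is 1-Lipschitz, $Dc$ vanishes on $\ker Dt$. Thus $\ker Dt$ has dimension $n-2$. Finally, $Da$ is injective on $\ker Dp$, because $D(G\circ a)=Dx$ there.

*Step 2: suppose $Dp$ vanishes on $\ker Dt$ on a set of positive measure.* Consider $Q(a,b)=G(a)-G(b)$ on the manifold of orthonormal pairs, and split this manifold into strata on which $Q$ has constant rank. One stratum contains $(a(u),b(u))$ for a set of $u$ of positive measure.

At density points of that set, $D(a,b)$ maps $\ker Dt$ injectively into the tangent space of the stratum. Its image is annihilated by $DQ$, since $Q(a,b)=c-p$. By the constant rank theorem, $Q$ has a fiber of dimension at least $n-2$. On a fiber, $a$ determines $b$, because $G$ is injective. This gives (E1), a contradiction.

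*Step 3: suppose $Dp$ is nonzero on $\ker Dt$ a.e.* The values of $p$ lie on the Lipschitz curve $y$, and $Dp=0$ a.e. on the preimage of any $\mathcal H^1$-null set. After shrinking $E$, we can therefore write $p=\gamma(\sigma)$, where $\gamma$ is a unit-speed $C^1$ arc and $\sigma$ is Lipschitz in $u$.

Then $D\sigma$ and $Dt$ are linearly independent, and $a^TDp=0$ gives $a\perp\gamma'(\sigma)$. The map $Da$ is injective on $\ker D\sigma\cap\ker Dt$, which has dimension $n-3$. So for some $J$ with $|J|=n-3$, the map
$$u\longmapsto(\sigma,t,a_J)$$
has nonzero Jacobian on a set of positive measure. By the area formula, its image has positive measure.

Discard the part of the image where $\gamma'(\sigma)$ is supported in $J$. This part is null, since for each such $\sigma$ the vector $a_J$ lies in a hyperplane. By Fubini's theorem, some slice $a_J=\text{const}$ of the rest has positive area.

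A bounded planar set of positive area contains a grid $\{\sigma_1,\dots,\sigma_{3n}\}\times\{t_1,\dots,t_{3n}\}$ with distinct entries. Indeed, two applications of Jensen's inequality show that such grids have positive measure. Take one point of $E$ over each grid point, and put
$$p_i=\gamma(\sigma_i),\qquad w_i=\gamma'(\sigma_i),\qquad c_j=y(t_j).$$
The normals $a_{ij}$ are distinct by Lemma IV.5. They are near $a_0$, while the $b_{ij}$ are near $b_0$. This gives (E2), a contradiction. ∎

*Proof of the theorem.* Put $\tau=1/(4C_0)$, with $C_0$ from (3). We show that $\mathcal H^{n-1}(\Sigma_{t_0})>0$ implies $\mathcal H^{n-1}(\Sigma_{t_0+\tau})>0$.

This is clear if $t(x)>t_0+\tau$ on a set of positive measure. Otherwise, Lemma IV.6 gives $\kappa>0$ and a set of positive measure on which $t$ is finite and $|\langle a,b\rangle|\ge\kappa$. Take an $\eta$-small subset $E$ with $\eta\ll\kappa$. Put $t'=\inf_Et$ and $t''=\sup_Et$.

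Let $\xi$ be the difference of the individuals located at $x,x'\in E$ at time $t_0$. Then $\xi(t')=x-x'$. For any vector $\zeta$,
$$\kappa|\zeta|\le|\langle a,\zeta\rangle|+2|P_b\zeta|.$$
By (9), it follows that $|P_b\xi(t')|\ge(\kappa/2-C\eta)|x-x'|$. Since $\Pi(z(t'))=P_b+O(\eta)$ and $t''-t'\le\eta$, inequality (3) gives
$$|\xi(t'')|\ge\tfrac\kappa4|x-x'|.$$

Both individuals touch the wall during $[t',t'']$. Lemma IV.5, applied at time $t''$, therefore gives $|\Pi(z(t''))\xi(t'')|\ge\frac12|\xi(t'')|$. Using (3) again,
$$|\xi(t_0+\tau)|\ge|\xi(t''+\tau)|\ge\tfrac14|\xi(t'')|\ge\tfrac\kappa{16}|x-x'|.$$
The flow from $t_0$ to $t_0+\tau$ is thus bi-Lipschitz on $E$, and its image has positive measure.

We have $\Sigma_0=\partial K$, and $\mathcal H^{n-1}(\Sigma_t)$ is nonincreasing. Part 1 follows by induction.

By Lemma IV.1, the sets $\{\ell\le L\}$ are closed in both topologies. Bodies satisfying H2 with polynomial support functions are dense in both. By Part 1 these closed sets have empty interior, which proves Part 2. Part 3 is contained in Lemma IV.1. ∎

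### E. Proof of Theorem III.4

Suppose the population has diameter at most $\varepsilon$, with $\varepsilon$ small, and let $e$ be a unit vector. Transfer so that a reference individual is at $z=G(e)-2\varepsilon e$. The inner ball makes this possible. Then push with $v=e$ for time $3\varepsilon$. We call this *flattening along $e$*. Its length is at most $\operatorname{diam}K+3\varepsilon$.

During the push everybody stays within $6\varepsilon$ of $G(e)$. By Lemma IV.2, everybody ends on $\partial K$, so the final differences satisfy $|\langle\xi,e\rangle|\le C\varepsilon|\xi|$. Together with (3), this shows that every difference changes according to
$$|\xi_{\rm new}-P_e\xi|\le C\varepsilon|\xi|.\tag{10}$$

*Part 1.* Flattening along each vector of an orthonormal basis reduces the diameter from $\varepsilon$ to at most $C_1\varepsilon^2$, at bounded cost. An initial straight push makes $\varepsilon$ small, with $C_1\varepsilon\le1/2$. Each further round squares $C_1\varepsilon$.

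*Part 2.* Apply Part 1 with $\varepsilon=\delta k^{-3}$, for a small constant $\delta$. The unit vectors $e$ with $|\langle e,\xi\rangle|<r|\xi|$ form a fraction $O(r)$ of the sphere. Hence some $e$ satisfies $|\langle e,\xi\rangle|\ge ck^{-2}|\xi|$ for all differences $\xi$.

Flatten along an orthonormal basis of $e^\perp$. By (10), every nonzero difference is then within angle $C\delta/k$ of $\pm e$. Order the distinct positions $x_1,x_2,\dots$ along $e$, and let $u_i$ be the direction of $x_{i+1}-x_i$.

After a transfer, take $y=p-G(-u)$, where $p$ runs along the polygon $x_1x_2\cdots$. On the $i$-th edge keep $u=u_i$. At each vertex, hold $p$ fixed and turn $u$ to the next direction.

The individuals at $p$ travel with $p$, since its velocity is an inner normal. Those not yet reached lie in the inner ball at $p$ and rest. So everybody ends at the last vertex. The edges cost $O(\varepsilon)$ and the turns cost $k\cdot O(1/k)$.

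*Part 3.* Let $e,e_1,\dots,e_{n-1}$ be an orthonormal basis. A *cycle of angle $\delta$* flattens along $e$, then $e\cos\delta+e_i\sin\delta$, then $e$, for each $i$. The product of the corresponding projections is $\cos^2\!\delta\,P_e$. By (10), a cycle reduces the diameter bound $\varepsilon$ to $(\cos^2\delta+C\varepsilon)\varepsilon$.

Start with a long straight push along $e$. For $j\ge j_0$, with $j_0$ large, perform a cycle with $\sin^2\delta_j=3/j$ and $\varepsilon_j=j^{-2}$. These bounds are consistent, because
$$(1-3/j+Cj^{-2})\,j^{-2}\le(j+1)^{-2}.$$

During cycle $j$, the reference individual has $|z-G(e)|\le Cj^{-1/2}$, and its position $x$ moves by $O(j^{-2})$. The cycle has length $O(j^{-1/2})$. Thus all individuals converge to one point, and $y=x-z$ oscillates by $O(j^{-1/2})$ from cycle $j$ on.

Run cycle $j$ at constant speed in time $T_j=j^{-1/(2\alpha)}$. These times are summable. If $t$ belongs to cycle $j$ and $t'>t$, then
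$$|y(t')-y(t)|\le Cj^{-1/2}\min\{1,(t'-t)/T_j\}\le C(t'-t)^\alpha.\qquad\blacksquare$$

## V. Crowd motion example

We take the two touching disks of [1], with $R=3$, $M^1=M^2=6$ and $f^i(x,u)=-8ux$. In [1] the disks move along a fixed line. Such motions cannot gather a passive population that fills a disk. Indeed, the signed distance $w$ of an individual from that line satisfies $\dot w=-\lambda w/R$ with $\lambda$ bounded, so individuals on opposite sides never meet.

We therefore allow all velocities of norm at most $V=6$. Both disks receive the same translation, which preserves the distance between their centers. Since $|\dot x|\le|\dot y|\le M^i$, the truncation of the normal cone has no effect. The control $u=0$ is feasible and has zero cost, so it is optimal at the lower level.

For either disk, measure lengths in units of $R$, put the origin at the initial center, and point the first axis toward the exit. The maneuver has three stages.

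1. **Advance** to $c=(2+\ln(1+\sqrt2),\,0)$. By (6), everybody is then on the arc $c+e_\varphi$, $\varphi\in[3\pi/4,5\pi/4]$.
2. **Reverse** by $\sqrt2$, to $c+\sqrt2\,e_\pi$.
3. **Turn** through the quarter circle $y=c+\sqrt2\,e_{\theta+\pi/4}$, $\theta\in[3\pi/4,5\pi/4]$.

To check the last two stages, note that
$$|e_\varphi-\sqrt2\,e_{\theta+\pi/4}|^2=3-2\sqrt2\cos(\varphi-\theta-\pi/4)\le1\quad\text{for }\theta\le\varphi\le\theta+\pi/2.$$
So the reversal is a transfer. During the turn, the solutions are $c+e_{\max\{\theta,\varphi\}}$, as in (5). Everybody ends at $x_*=c+e_{5\pi/4}$.

The length is $2+\ln(1+\sqrt2)+\sqrt2+\pi/\sqrt2<6.52$. With the data above, the stages end at times approximately $1.44$, $2.15$ and $3.26$.

*Proof of Corollary III.5.* Under H4 the same common translation is admissible for any $N$ and $R$. We have $|x_*|<2.29$. Transfer, at cost at most $2$, so that $x_*$ is on the wall with the inner normal pointing at the origin. Push it to the origin, at cost $|x_*|$. Then transfer the center to the origin, at cost $1$. In the original units, the total length is less than $12R$. ∎

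## VI. Conclusion

By translation alone, a coordinator can reduce a passive population to a single representative, along a path that does not depend on the population. This holds for every planar convex body and for balls in every dimension. For a generic body in dimension three or more, the required length tends to infinity with the number $k$ of individuals, although under H2 it grows at most like $\log\log k$.

Several questions remain open. We have not found the optimal path for the disk, whose length lies between $(2+\sqrt2)R$ and $6.52R$. We do not know whether $\log\log k$ is the true generic rate, or exactly which bodies can be gathered when $n\ge3$. Nonconvex confining sets are also of interest.
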